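\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Sw}{\mathsf{S}}
\newcommand{\Ct}{\mathsf{C}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}
\title{Sharp tensor rank laws for the micromagnetic energy\\ of large uniaxial magnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the tensor rank of the magnetization must grow with the size of a uniaxial ferromagnet if the order of the ground state energy is to be retained. We consider the full micromagnetic energy, without applied field and with the exact unit length constraint, for a cube of a fixed material whose easy axis is the third coordinate axis. If the edge measures $n$ exchange lengths, the minimal energy density is of order $n^{-2/3}$. We prove that under a rank bound $(\log n)^\mu$ (canonical, Tucker or Tensor Train format), where $k<\mu<k+1$ for an integer $k\ge0$, the minimum is $n^{-\beta_k+o(1)}$ with $\beta_k=(2^{k+1}-1)/(3\cdot2^k-1)$. Hence no polylogarithmic rank gives the correct exponent. The least rank that attains the ground state energy up to a sufficiently large constant factor is $2^{(1/2+o(1))(\log_2\log_2n)^2}$. In particular, $n^{1+o(1)}$ parameters suffice for this purpose.
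\end{abstract}

\section{Introduction}
Tensor methods in computational micromagnetics replace the $n^3$ values of a discretized magnetization by a short sum of products of univariate factors. Goncharov et al.\ \cite{goncharov} and Exl et al.\ \cite{exl2012} introduced Kronecker product approximations of the magnetostatic operator. Exl, Abert, Mauser, Schrefl, Stimming and Suess \cite{exl2014} analyzed such an approximation and showed how to apply it with $\mathcal{O}(n\log n)$ operations per pair of rank-one terms. A higher order version is given in \cite{exl2025}.

The gain from these methods depends on the rank of the magnetization itself. Small ranks were observed for flower and vortex states \cite{abert}, and the ranks of the stray field of a flower-like state grow logarithmically under mesh refinement in the experiments of \cite{exl2014}. Polylogarithmic rank bounds are proved for weighted analytic functions with point singularities in \cite{mrs}. All this concerns one fixed function on finer and finer meshes. In applications, however, the mesh size is tied to the exchange length, and $n$ is large because the magnet is large. The state then changes with $n$ and develops domains. For this situation Valet and Vukadinovic \cite{valet} measured a Tensor Train storage of about $n^{1.8}$ to $n^{1.9}$ for flux-closure states in soft prisms. We are not aware of a theorem on the rank that a large magnet requires.

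We study this question for a uniaxial material. Let the magnet be a cube with an edge of $n$ exchange lengths, rescaled to $\Omega=(0,1)^3$. A magnetization $\bs m\in H^1(\Omega;\R^3)$ is \textit{admissible} if $|\bs m|=1$ a.e. Its energy density, in reduced units, is
\begin{align}\label{energy}
E_n(\bs m)=\frac1{n^2}\int_\Omega|\nabla\bs m|^2+Q\int_\Omega(m_1^2+m_2^2)+\int_{\R^3}|\bs h|^2 .
\end{align}
The quality factor $Q>0$ is arbitrary but fixed. The \textit{stray field} $\bs h=-\nabla\phi\in L^2(\R^3;\R^3)$ is determined by $\Delta\phi=\nabla\cdot\bs m$, where $\bs m$ is extended by zero.

Straight stripe domains have energy of order $n^{-1/2}$ \cite{kittel}. Domains that branch towards the surface reduce this to $n^{-2/3}$, see \cite{hubert}. Choksi and Kohn \cite{ck} and Choksi, Kohn and Otto \cite{cko} proved that the latter order is optimal in sharp interface models. Diffuse walls are treated by Otto and Viehmann \cite{ov} and by Kn\"upfer and Muratov \cite{km}, and local bounds by Ried and Rom\'an \cite{rr}. The earlier result closest to ours is also in \cite{cko}: patterns that are invariant along the easy axis cannot achieve the optimal scaling. Such patterns have rank one in that direction. The classical branched patterns lie at the other extreme. An inclined wall that crosses $M$ mesh cells produces a triangular matrix of rank $M$, and in these patterns $M$ is a power of $n$.

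In this paper we determine what happens in between. If the rank is bounded by $(\log n)^\mu$, the exponent of the minimal energy is a step function of $\mu$. On the intervals between consecutive integers it takes the values
\begin{align*}
\frac12,\quad\frac35,\quad\frac7{11},\quad\frac{15}{23},\quad\dots,
\end{align*}
which tend to $2/3$ without reaching it (Theorem~\ref{thm:stairs}). The least rank that attains the ground state energy up to a sufficiently large constant factor is $2^{(1/2+o(1))(\log_2\log_2n)^2}$ (Theorem~\ref{thm:threshold}). This exceeds every power of $\log n$, but it is $n^{o(1)}$. As far as the order of the energy is concerned, the almost linear complexity of \cite{exl2014} is therefore compatible with domain branching.

Both bounds come from one mechanism. The stray field forces local averages of the horizontal slices of $m_3$ to change in small steps, while the anisotropy forces the slices to take values near $\pm1$. A binary counter meets both requirements with logarithmic rank. Its carries, however, create magnetic charges on a finer scale, and these must be resolved by further counters. A determinant inequality shows that every such level necessarily multiplies the rank.

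Sec.~\ref{sec:formats} fixes the tensor formats and states the theorems. The lower bounds are proved in Sec.~\ref{sec:lower} and the matching magnetizations are constructed in Sec.~\ref{sec:upper}. The appendix shows how to satisfy the unit length constraint exactly while keeping the rank under control.

\section{Tensor formats and main results}\label{sec:formats}
\subsection{Notation}
All logarithms are to base $2$, and $\ell:=\log n$. We always assume that $n$ is sufficiently large. The constants $c,C>0$ depend only on $Q$ and may change from line to line. The constants $C_k$ and $C_\gamma$ also depend on the parameters $k$ and $\gamma$, respectively. We write $\omega=(0,1)^2$ and $z=x_3$, and $u_z=u(\cdot,\cdot,z)$ is the \textit{slice} of a function $u$ at height $z$. The symbol $\|\cdot\|$ denotes an $L^2$ norm.

\subsection{Canonical tensors, Tucker tensors and Tensor Trains}
We use the formats of \cite{kolda,oseledets} for functions. A function $u\in L^2(\Omega)$ has rank at most $r$ in the \textit{canonical}, \textit{Tucker} or \textit{Tensor Train} format if it can be written, respectively, as
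\begin{align*}
\sum_{i=1}^rf_i(x_1)g_i(x_2)w_i(x_3),\qquad
\sum_{i,j,l=1}^rc_{ijl}f_i(x_1)g_j(x_2)w_l(x_3),\qquad
\sum_{i,l=1}^rf_i(x_1)g_{il}(x_2)w_l(x_3)
\end{align*}
with factors in $L^2(0,1)$. A magnetization has rank at most $r$ if each of its components does.

A canonical representation is a special case of the other two. In each format the slices $u_z$ lie in a space of dimension at most $r$. Our constructions are canonical, and our lower bounds use only this property of the slices of $m_3$. All results therefore hold in each of the three formats.

\subsection{The energy under a rank constraint}
Fix one of the formats and put
\begin{align*}
e(n,r):=\inf\{E_n(\bs m):\ \bs m\text{ admissible, of rank at most }r\}.
\end{align*}
Let $e(n)$ be the infimum without rank constraint. The known scaling law
\begin{align}\label{law}
c\,n^{-2/3}\le e(n)\le C\,n^{-2/3}
\end{align}
is recovered for \eqref{energy} along the way, see Sec.~\ref{sec:slices} and Sec.~\ref{sec:3d}.

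\begin{thm}\label{thm:stairs}
Let $Q>0$, let $k\ge0$ be an integer, and put
\begin{align*}
\beta_k:=\frac{2^{k+1}-1}{3\cdot2^k-1}=\frac23-\frac1{3(3\cdot2^k-1)} .
\end{align*}
For all sufficiently large $n$,
\begin{align}
e(n,r)&\ge(2r)^{-C_k\,r^{1/(k+1)}}\,n^{-\beta_k}&&\text{for all }r\ge1,\label{stairs_low}\\
e(n,r)&\le C_k\,\ell\,n^{-\beta_k}&&\text{for all }r\ge C_k\ell^k.\label{stairs_up}
\end{align}
In particular, $e\big(n,\lfloor(\log n)^\mu\rfloor\big)=n^{-\beta_k+o(1)}$ for every fixed $\mu\in(k,k+1)$.
\end{thm}

\begin{thm}\label{thm:threshold}
For every $Q>0$ there is a constant $A_0\ge1$ with the following property. Let either $\alpha=0$ and $A\ge A_0$ be constant, or let $\alpha\in(0,1)$ be fixed and $A=2^{(\log n)^\alpha}$. Then the least $r$ with $e(n,r)\le A\,e(n)$ satisfies
\begin{align*}
\log r=\Big(\frac{1-\alpha^2}2+o(1)\Big)(\log\log n)^2\qquad\text{as }n\to\infty .
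\end{align*}
\end{thm}

\section{Lower bounds for the rank}\label{sec:lower}
\subsection{Slices of a state of low energy}\label{sec:slices}
Let $\bs m$ be admissible and $u=m_3$. In $\Omega$ put $\sigma=1$ where $u\ge0$ and $\sigma=-1$ elsewhere. Both $u$ and $\sigma$ are zero outside $\Omega$, so that
\begin{align}\label{sigma}
\sigma_z=0\quad(z<0),\qquad\|\sigma_z\|=1\quad(0<z<1).
\end{align}
Fix a smooth probability density supported in the unit disc. Let $P_\lambda$ be the convolution on $\R^2$ with its dilate of radius $\lambda$. The next lemma collects estimates of the kind used in \cite{cko}.

\begin{lem}\label{lem:slices}
Let $E\ge\max\{E_n(\bs m),1/n\}$. There are sets $G_T\subset(-1,1)$, increasing in $T\ge1$, with $|(-1,1)\setminus G_T|\le1/T$, such that for all $z,z'\in G_T$ and $\lambda>0$
\begin{align}
\|\sigma_z-u_z\|^2&\le CTE,\label{s1}\\
\|\sigma_z-P_\lambda\sigma_z\|^2&\le CTE\,(1+\lambda n),\label{s2}\\
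\|P_\lambda(\sigma_z-\sigma_{z'})\|^2&\le CE\,\big(T+\lambda^{-2}|z-z'|\big).\label{s3}
\end{align}
\end{lem}
\begin{proof}
The constraint $|\bs m|=1$ gives $|\nabla u|\le(m_1^2+m_2^2)^{1/2}|\nabla\bs m|$ and $(\sigma-u)^2\le m_1^2+m_2^2$ in $\Omega$. Thus $\int_\Omega|\nabla u|\le CnE$ and $\|\sigma-u\|^2\le CE$. The total variation $|Du_z|$ of a slice in $\R^2$ is at most $\int_\omega|\nabla u_z|+4$. Hence
\begin{align*}
\Psi(z):=n^{-1}|Du_z|+\|\sigma_z-u_z\|^2+\|(h_3)_z\|^2
\end{align*}
satisfies $\int_{-1}^1\Psi\le CE$. With this constant let $G_T=\{\Psi\le CTE\}$, up to a null set removed below. Markov's inequality bounds the measure of the complement, and \eqref{s1} is immediate. Since $|u|\le1$,
\begin{align*}
\|u_z-P_\lambda u_z\|^2\le2\|u_z-P_\lambda u_z\|_{L^1}\le2\lambda|Du_z|,
\end{align*}
which together with \eqref{s1} gives \eqref{s2}.

Put $b=u+h_3$ and $\bs g=(m_1+h_1,m_2+h_2)$, so that $\|\bs g\|^2\le CE$. As $\bs m+\bs h$ is divergence free in $\R^3$, we have $b_z-b_{z'}=-\int_{z'}^z\nabla\cdot\bs g_\zeta\,\mathrm d\zeta$ in $H^{-1}(\R^2)$ for $z,z'$ outside a null set. It follows that
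\begin{align*}
\|P_\lambda(b_z-b_{z'})\|^2\le C\lambda^{-2}|z-z'|\,E .
\end{align*}
On $G_T$ we have $\|\sigma_z-b_z\|^2\le CTE$, and \eqref{s3} follows.
\end{proof}

\begin{rmk}
Take $T=2$, $\lambda=n^{-1/3}$ and points $z'<0<z$ of $G_2$. Then \eqref{sigma}, \eqref{s2} and \eqref{s3} give $1\le CEn^{2/3}$. For large $n$ this is the lower bound in \eqref{law}.
\end{rmk}

\subsection{Integer-valued functions near a subspace}
The following lemma is the main tool. Consider a chain of integer-valued functions close to a space of dimension $r$. If a linear map makes all steps of the chain very small, then the image of the whole chain is close to a space of much smaller dimension. It is essential that the length of the chain does not enter. The proof uses the maximal volume principle, familiar from cross approximation \cite{gt}, twice.

\begin{lem}\label{lem:det}
Let $\varepsilon>0$, $\theta>1$, and let $P:L^2(\omega)\to L^2(\R^2)$ be linear with norm at most $1$. Let $f_0=0,f_1,\dots,f_M:\omega\to\{-1,0,1\}$ be measurable, and let $V\subset L^2(\omega)$ have dimension $r\ge1$. Assume that
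\begin{align*}
\dist(f_i,V)\le\varepsilon,\qquad\|P(f_i-f_{i-1})\|\le\varepsilon\qquad(i=1,\dots,M).
\end{align*}
Then all $Pf_i$ lie within distance $150\,r^5\theta\varepsilon$ of a subspace of dimension at most
\begin{align*}
\frac{r\log(4r+9)}{2\log\theta}.
\end{align*}
\end{lem}
\begin{proof}
Fix pointwise representatives for a basis of $V$. Choose $v_i\in V$ with $\|f_i-v_i\|\le\varepsilon$ and $v_0=0$.

\textit{Step 1: one majorant for all rounding errors.} For real $t$ and $d(t):=\dist(t,\{-1,0,1\})$ we have
\begin{align}\label{cubic}
d(t)\le2|t^3-t|,\qquad\min\{1,2|t^3-t|\}\le12\,d(t).
\end{align}
The functions $w_i=v_i^3-v_i$ span a space of dimension at most $2r^3$. Among them choose a basis $(w_l)_{l\in I}$ of this space whose determinant, in any fixed coordinates, has maximal modulus. By Cramer's rule each $w_i$ is a combination of this basis with coefficients in $[-1,1]$. Put $G=2\sum_{l\in I}|w_l|$. Then \eqref{cubic} and $d(v_l)\le|v_l-f_l|$ give
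\begin{align*}
d(v_i(x))\le G(x)\quad\text{for all }i\text{ and }x,\qquad\|\min\{1,G\}\|\le24r^3\varepsilon .
\end{align*}
For $\omega_0=\{G\le1\}$, both $\|G\|_{L^2(\omega_0)}$ and $|\omega\setminus\omega_0|^{1/2}$ are therefore at most $24r^3\varepsilon$.

\textit{Step 2: integer coordinates.} On $\omega_0$ the functions $v_i/(G+\varepsilon)$ are bounded and span a space of some dimension $r'\le r$. Take a basis of this space. Choose points $\xi_1,\dots,\xi_{r'}\in\omega_0$ at which the modulus of its evaluation determinant is at least half the supremum. Cramer's rule gives functions $L_l$, independent of $i$, with
\begin{align*}
v_i(x)=\sum_{l=1}^{r'}v_i(\xi_l)L_l(x),\qquad|L_l(x)|\le2\,\frac{G(x)+\varepsilon}{G(\xi_l)+\varepsilon}\qquad(x\in\omega_0).
\end{align*}
Extend $L_l$ by zero and define $B:\R^{r'}\to L^2(\omega)$ by $B\bs y=\sum_ly_lL_l$ (the zero map if $r'=0$). Let $\bs y_i\in\{-1,0,1\}^{r'}$ be a nearest point to $(v_i(\xi_l))_l$. Then $\bs y_0=0$, and $|v_i-B\bs y_i|\le2r(G+\varepsilon)$ on $\omega_0$. Using $|f_i|\le1$ outside $\omega_0$, we obtain
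\begin{align}\label{round}
\|f_i-B\bs y_i\|\le\varepsilon+50r^4\varepsilon+24r^3\varepsilon\le75r^4\varepsilon=:\varepsilon' .
\end{align}

\textit{Step 3: a determinant inequality.} The integer vectors $\bs d_i=\bs y_i-\bs y_{i-1}$ satisfy $|\bs d_i|^2\le4r$ and $\|PB\bs d_i\|\le3\varepsilon'$. Their span $U$ contains all $\bs y_i$. Choose a basis of $U$ among the $\bs d_i$. Its Euclidean Gram determinant is a positive integer.

Now equip $U$ with the Hilbert norm given by $|\bs y|_*^2=|\bs y|^2+\|PB\bs y\|^2/\varepsilon'^2$. This multiplies the Gram determinant by $\prod_l(1+\varsigma_l^2/\varepsilon'^2)$, where $\varsigma_l$ are the singular values of $PB|_U$. Since $|\bs d_i|_*^2\le4r+9$, Hadamard's inequality yields
\begin{align*}
\prod_l\Big(1+\frac{\varsigma_l^2}{\varepsilon'^2}\Big)\le(4r+9)^r .
\end{align*}
Hence at most $r\log(4r+9)/(2\log\theta)$ singular values exceed $\theta\varepsilon'$. By \eqref{round} and $|\bs y_i|\le\sqrt r$, each $Pf_i$ lies within $\varepsilon'+\sqrt r\,\theta\varepsilon'\le150r^5\theta\varepsilon$ of the span of the corresponding left singular vectors.
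\end{proof}

\subsection{Induction over the scales}
\begin{lem}\label{lem:scales}
There is a constant $C^*\ge2$, depending only on $Q$, with the following property. Let $\bs m$ be admissible with $E_n(\bs m)\le2^an^{-2/3}$, where $a\ge0$. Assume that almost all slices of $m_3$ lie in a space of dimension at most $r$, where $r\ge1$. If the integer $N\ge1$ and the number $p\ge C^*\log(4r+9)$ satisfy
\begin{align}\label{room}
(3\cdot2^N-2)\,a+4(N+1)2^Np\le\tfrac23\ell,
\end{align}
then
\begin{align}\label{rankbound}
r\ge2^{N(N-1)/2}\Big(\frac p{\log(4r+9)}\Big)^N .
\end{align}
\end{lem}
\begin{proof}
For $j=0,\dots,N$ put $p_j=2^jp$ and define
\begin{align*}
t_0=2p_0,\qquad D_j=t_j+a+2p_j,\qquad t_j=2D_{j-1}+a+2p_j\quad(j\ge1).
\end{align*}
The $t_j$ increase, and by induction $D_j=(3\cdot2^j-2)a+4(j+1)2^jp$. Thus $D_j\le\frac23\ell$ by \eqref{room}. We use Lemma~\ref{lem:slices} with
\begin{align*}
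E=2^an^{-2/3},\qquad T_j=2^{t_j},\qquad\lambda_j=2^{-D_j}n^{-1/3},
\end{align*}
and put $\varepsilon_j=2^{-p_j}$. The definitions are made so that
\begin{align}\label{params}
T_jE\le\varepsilon_j^2,\qquad T_jE\lambda_jn=\varepsilon_j^2,\qquad E\lambda_{j-1}^{-2}T_j^{-1}=\varepsilon_j^2\quad(j\ge1).
\end{align}

Discard the null set of heights whose slices are not in the given space. Every subinterval of $(-1,1)$ of length $2/T_j$ meets $G_{T_j}$. We can therefore choose finite sets $Z_0\subset\dots\subset Z_N$ with $Z_j\subset G_{T_j}$, such that neighbouring points of $Z_j$ are at most $4/T_j$ apart and $Z_0$ contains a negative and a positive point. By \eqref{s1}--\eqref{s3} and \eqref{params} there is $C'\ge1$, depending only on $Q$, with
\begin{align}
\|\sigma_z-u_z\|,\ \|\sigma_z-P_{\lambda_j}\sigma_z\|&\le C'\varepsilon_j&&\text{for }z\in Z_j,\label{i1}\\
\|P_{\lambda_{j-1}}(\sigma_z-\sigma_{z'})\|&\le C'\varepsilon_j&&\text{for neighbours }z,z'\in Z_j,\ j\ge1.\label{i2}
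\end{align}
Choose $C^*$ so large that the assumption on $p$ implies $2C'2^{-p}<1$ and $300r^5\le2^{p/2}$.

Let $r_j$ be the least dimension of a subspace of $L^2(\omega)$ that is within $2C'\varepsilon_j$ of all $\sigma_z$ with $z\in Z_j$. Then $r_j\le r$ by \eqref{i1}, and $r_j\ge1$ by \eqref{sigma}.

For $j\ge1$ list these $\sigma_z$ in order of increasing height. The first one is zero. By \eqref{i2}, Lemma~\ref{lem:det} applies with $P=P_{\lambda_{j-1}}$, $\varepsilon=2C'\varepsilon_j$ and $\theta=2^{p_j/4}$. It gives a space of dimension at most $r_j\log(4r+9)/(2^{j-1}p)$ whose distance from each $P_{\lambda_{j-1}}\sigma_z$, $z\in Z_j$, is at most
\begin{align*}
300r^5\,2^{p_j/4}C'\varepsilon_j\le2^{p_j/2}C'\varepsilon_j=C'\varepsilon_{j-1}.
\end{align*}
By \eqref{i1} at level $j-1$, the restriction of this space to $\omega$ is within $2C'\varepsilon_{j-1}$ of each $\sigma_z$ with $z\in Z_{j-1}$. Consequently
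\begin{align*}
r_j\ge\frac{2^{j-1}p}{\log(4r+9)}\;r_{j-1}\qquad(j=1,\dots,N).
\end{align*}
The product of these inequalities gives \eqref{rankbound}.
\end{proof}

\begin{proof}[Proof of \eqref{stairs_low}]
Let $\bs m$ be admissible of rank at most $r$, and put $a=\max\{0,\log(n^{2/3}E_n(\bs m))\}$. Take $N=k+1$ and $p=C^*r^{1/N}\log(4r+9)$. Then \eqref{rankbound} is false, so \eqref{room} is false. This means
\begin{align*}
a\ge\frac\ell{3(3\cdot2^k-1)}-C_k\,r^{1/(k+1)}\log(2r).
\end{align*}
The lower bound in \eqref{law} gives $E_n(\bs m)\ge c\,2^an^{-2/3}$, and \eqref{stairs_low} follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:threshold}]
Let $e(n,r)\le A\,e(n)$. We may assume $\log r\le(\log\ell)^2$. By \eqref{law}, Lemma~\ref{lem:scales} applies to some $\bs m$ with $a=\log A+C$. Put $p=\max\{a,C^*\log(4r+9)\}$, so that $p=\ell^{\alpha+o(1)}$. Let $N$ be the largest integer with $(4N+7)2^Np\le\frac23\ell$. Then \eqref{room} holds and $N=(1-\alpha+o(1))\log\ell$. Now \eqref{rankbound} gives
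\begin{align*}
\log r\ge\Big(\frac{(1-\alpha)^2}2+\alpha(1-\alpha)-o(1)\Big)(\log\ell)^2=\Big(\frac{1-\alpha^2}2-o(1)\Big)(\log\ell)^2,
\end{align*}
as claimed.
\end{proof}

\section{Domain branching with low rank}\label{sec:upper}
Since $E_n$ decreases with $n$, we may replace $n$ by $2^{\lfloor\ell\rfloor}$ and assume that $\ell$ is an integer. We rescale the cube to $(0,n)^3$ and divide it into unit cells. The energy becomes $\mathcal E=n^3E_n$, which is \eqref{energy} on the large cube with exchange coefficient one.

\subsection{Sign patterns and schedules}
A \textit{sign pattern} is a function $s:(0,n)^3\to\{-1,1\}$ that is constant on each cell. Its slices are $n\times n$ matrices. Let $W(s)$ be the number of faces between cells of opposite sign, and let $\mathcal D(s)$ be the stray field energy of $s\bs e_3$. The stray field is, up to sign, an orthogonal projection onto gradient fields. Hence $\mathcal D(s)\le\|\bs B\|^2$ whenever $\nabla\cdot\bs B=\partial_zs$ in $\R^3$, with $s$ extended by zero.

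The next lemma, proved in Appendix~\ref{app}, allows us to work with sign patterns only.

\begin{lem}\label{lem:unit}
Let $s$ be a sign pattern. In each of the following cases there is an admissible Lipschitz field $\bs m$ with $\mathcal E(\bs m)\le C\big(W(s)+\mathcal D(s)\big)$ and with the stated canonical rank.
\begin{itemize}
\item[(a)] If $s$ does not depend on $x_2$ and its slices span a space of dimension $R$, the rank is at most $CR$.
\item[(b)] If there are $R$ families, each of at most $M$ rank-one matrices, such that any two consecutive slices of $s$ lie in the span of one family, the rank is at most $CRM^8$.
\end{itemize}
\end{lem}

We build patterns from the bottom surface upwards and think of $z$ as time. A \textit{schedule} consists of an initial slice $s_0$ and finitely many \textit{moves}. The $i$-th move produces a $\pm1$-valued slice $s_i$, which is kept for an integer \textit{duration} $\tau_i\ge1$. Its \textit{increment} $f_i=s_i-s_{i-1}$ comes with a \textit{flux} $\bs F_i$ that satisfies $\nabla\cdot\bs F_i=f_i$ in $\R^2$. The \textit{height} of the schedule is $\sum_i\tau_i$, and its \textit{cost} is
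\begin{align}\label{cost}
\sum_i\Big(\tau_i\per(s_i)+\tau_i\|f_i\|^2+\tau_i^{-1}\|\bs F_i\|^2\Big).
\end{align}
Here $\per$ is the total length of the interior walls of a slice.

Suppose that $s_0=0$ and that the height is at most $n/2$. Stack the slices, prolong the final slice $s_{\mathrm{fin}}$ up to $z=n/2$, and reflect evenly in that plane. The resulting pattern satisfies
\begin{align}\label{stack}
W(s)+\mathcal D(s)\le2\,\mathrm{cost}+n\per(s_{\mathrm{fin}}).
\end{align}
To see this, let $\zeta\in(0,\tau_i)$ be the height within the $i$-th layer. The field equal to $(\bs F_i/\tau_i,(1-\zeta/\tau_i)f_i)$ in this layer and to zero elsewhere has as its divergence the surface charge $f_i$ at the bottom of the layer. Its squared norm is $\|\bs F_i\|^2/\tau_i+\tau_i\|f_i\|^2/3$. These fields and their reflections add up to a field $\bs B$ as above. For $i\ge2$ the horizontal wall below the $i$-th layer has area $\|f_i\|^2/4$, and the vertical walls are counted by $\per$. This proves \eqref{stack}.

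We also use schedules on an interval of the $x_1$-axis. Then $\per$ counts the sign changes in the open interval, each increment has mean zero, and the flux is its primitive.

\subsection{Swaps and counters}
A \textit{swap} $\Sw_j$ of size $j\ge1$ is a schedule on $[0,2^j)$ that turns the slice $(+,-)$, which is positive on the left half and negative on the right half, into $(-,+)$. A \textit{counter} $\Ct_q$ turns the constant $-1$ on $[0,2^q)$ into $+1$. We define them together by recursion.

\begin{defi}\label{def:swap}
Let swaps $\Sw_1,\dots,\Sw_q$ be given. The counter $\Ct_0$ reverses the cell $[0,1)$, and we call this a \textit{tick}. For $1\le i\le q$ the counter $\Ct_i$ consists of three steps:
\begin{align*}
\Ct_{i-1}\text{ on }[0,2^{i-1}),\qquad\Sw_i\text{ on }[0,2^i),\qquad\Ct_{i-1}\text{ on }[0,2^{i-1}).
\end{align*}
A swap $\Sw_j$ has an integer parameter $q$ and is of one of two kinds.
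\begin{itemize}
\item \textit{Direct swap} ($q=0$). It is a single move of duration $2^j$.
\item \textit{Refined swap} ($1\le q\le j-4$). It has swaps $\Sw_1,\dots,\Sw_q$ as \textit{children}. The interval $[0,2^j)$ is cut into blocks of length $2^q$. Simultaneously, $\Ct_q$ runs in every block of the right half and its negative runs in every block of the left half. Each simultaneous tick is one move, of duration $\lceil2^{j-q/2}\rceil$.
\end{itemize}
\end{defi}

The counter $\Ct_q$ contains $2^q$ ticks and $2^{q-i}$ executions of $\Sw_i$, which play the role of carries. Between these operations its state is constant on each of the $q+1$ \textit{digit intervals} $[0,1),[1,2),[2,4),\dots,[2^{q-1},2^q)$.

A swap is described by a rooted tree $\mathcal T$ whose nodes $\nu$ have a size $j_\nu$ and a parameter $q_\nu$. Every move belongs to one node, either as a tick or as a direct swap. We write $|\mathcal T|$ for the number of nodes and define the \textit{weight}
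\begin{align*}
w(\mathcal T):=\sum_{\nu\in\mathcal T}2^{j_\nu-q_\nu/2}.
\end{align*}

\begin{lem}\label{lem:swap}
A swap of size $j\le\ell$ with tree $\mathcal T$ has the following properties.
\begin{itemize}
\item[(i)] Its height is at most $2^{3j/2}$, and its cost per unit length is at most $C\ell\,w(\mathcal T)$.
\item[(ii)] All moves of a node have the same increment. The slices before and after these moves lie in a space of dimension at most $j^2$ that depends only on the node.
\item[(iii)] One of its moves reverses every cell of $[0,2^j)$.
\end{itemize}
\end{lem}
\begin{proof}
A direct swap has $\|f\|^2=4\cdot2^j$ and $\|F\|^2\le2^{3j}$. Its cost is at most $6\cdot4^j$, and all claims hold. For a refined swap we argue by induction on $j$.

(i) The height is at most
\begin{align*}
2^q\cdot2^{j-q/2+1}+\sum_{i=1}^q2^{q-i}2^{3i/2}\le4\cdot2^{j+q/2}\le2^{3j/2}.
\end{align*}
A tick has $\|f\|^2=4\cdot2^{j-q}$ and $|F|\le2^{j-q}$. The $2^q$ ticks thus contribute at most $C2^{2j-q/2}$ to the last two terms of \eqref{cost}. A wall that is not interior to a running child lies at an end of a digit interval. There are at most $(q+1)2^{j-q}$ such points. Over the whole height these walls contribute at most $C\ell\,2^{2j-q/2}$.

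All other contributions belong to the children, whose increments and fluxes in different blocks have disjoint supports. In a block of length $2^q$ the child $\Sw_i$ is executed $2^{q-i}$ times on an interval of length $2^i$. The cost per unit length of $\Sw_j$ is therefore at most $C\ell\,2^{j-q/2}$ plus the sum of the costs per unit length of its children. This proves (i).

(ii) Each slice of $\Sw_j$ is the image of a state of $\Ct_q$ under one fixed linear map, which copies this state with the appropriate sign into all blocks. All ticks have the same increment, and all executions of a child have the same list of increments. This gives the first claim. Before and after a tick, the state of $\Ct_q$ is a combination of the $q+1$ indicator functions of the digit intervals. While a child runs, the state is such a combination plus a slice of that child. The dimension in question is thus at most $q+1+q^2\le j^2$.

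(iii) The child $\Sw_q$ acts on the whole of every block, so the claim is inherited from it.
\end{proof}

By (iii), one move has $s_i=-s_{i-1}$. Discard all earlier moves and replace $s_{i-1}$ by zero. This halves the increment and the flux of that move. We obtain a \textit{half swap}, which leads from $0$ to $(-,+)$ and obeys the bounds in (i).

\begin{cor}\label{cor:2d}
For every swap of size $J\le\frac23\ell-2$ with tree $\mathcal T$ there is an admissible $\bs m$ of canonical rank at most $C|\mathcal T|$ with
\begin{align*}
E_n(\bs m)\le C\Big(2^{-J}+\frac{\ell\,w(\mathcal T)}n\Big).
\end{align*}
\end{cor}
\begin{proof}
Repeat the half swap periodically in $x_1$ and extend it constantly in $x_2$. Its height is at most $n/8$. The walls between periods, and those of the final stripes, contribute at most $Cn^32^{-J}$ to \eqref{stack}. The remaining cost is at most $Cn^2\ell\,w(\mathcal T)$. By Lemma~\ref{lem:swap}(ii), all slices lie in the span of the final slice and $|\mathcal T|$ increments. Now apply Lemma~\ref{lem:unit}(a).
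\end{proof}

\subsection{Choice of the tree}
\begin{proof}[Proof of \eqref{stairs_up}]
Put $\eta_k=2^k/(2^{k+1}-1)$. Then $\eta_0=1$ and $\beta_k=1/(1+\eta_k)$. For $k\ge1$ we have $\eta_k<\eta_{k-1}$ and
\begin{align*}
1-\frac{\eta_k}{2\eta_{k-1}}=\eta_k .
\end{align*}
Swaps of order $0$ are direct. The swap of order $k\ge1$ and size $j$ has the parameter
\begin{align*}
q=\max\{0,\lfloor j\eta_k/\eta_{k-1}\rfloor-4\}
\end{align*}
and children of order $k-1$. Its tree has at most $(k+1)j^k$ nodes. By induction on $k$, its weight is at most
\begin{align*}
2^{\eta_kj+5/2}+C_{k-1}\sum_{i=1}^q2^{\eta_{k-1}i}\le C_k2^{\eta_kj}.
\end{align*}
Corollary~\ref{cor:2d} with $J=\lfloor\beta_k\ell\rfloor-2$ gives \eqref{stairs_up}. This completes the proof of Theorem~\ref{thm:stairs}.
\end{proof}

For Theorem~\ref{thm:threshold} the depth of the tree has to grow with $n$. The count below is of the same kind as Mahler's asymptotics for binary partitions \cite{mahler}.

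\begin{lem}\label{lem:tree}
Let $\gamma\in(1,2)$, and let $g$ be an integer with $4\le g\le\ell$. For every $1\le j\le\ell$ there is a swap of size $j$ with
\begin{align*}
w(\mathcal T)\le C_\gamma2^{(j+g)/2},\qquad|\mathcal T|\le\mathcal N(\ell),\qquad\text{where}\quad\mathcal N(X):=2X^2\,2^{\frac{(\log X)^2-(\log g)^2}{2\log\gamma}} .
\end{align*}
\end{lem}
\begin{proof}
Give a node of size $j-D$ the parameter $q=\max\{0,\,j-\lfloor\gamma D\rfloor-g\}$. This is allowed in Definition~\ref{def:swap}, because $g\ge4$. The node contributes at most $2^{(j+g)/2}2^{-(1-\gamma/2)D}$ to the weight.

A node other than the root is determined by the values $D_1<\dots<D_L$ along its path from the root. They satisfy $D_1\ge g$ and $D_{i+1}\ge\gamma D_i$. If $D_L\le X$, then $L\le X$ and $g\le D_{L-i}\le X\gamma^{-i}$ for $0\le i<L$. For a given $L$, the logarithm of the number of such sequences is therefore at most
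\begin{align*}
\sum_{i\ge0:\ X\gamma^{-i}\ge g}(\log X-i\log\gamma)\le\log X+\frac{(\log X)^2-(\log g)^2}{2\log\gamma}.
\end{align*}
Hence for $X\ge g$ at most $\mathcal N(X)$ nodes have $D\le X$. This bounds $|\mathcal T|$. It also bounds the weight, since $\sum_{X\ge g}\mathcal N(X)2^{-(1-\gamma/2)X}\le C_\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:threshold} for $\alpha>0$]
Use Lemma~\ref{lem:tree} with $g=\lfloor\ell^\alpha\rfloor$ and Corollary~\ref{cor:2d} with $J=\lfloor\frac23\ell\rfloor-2$. The energy is at most $C_\gamma\ell\,2^{g/2}n^{-2/3}$. By the lower bound in \eqref{law}, this is at most $A\,e(n)$ for large $n$. The logarithm of the rank is at most $\big(\frac{1-\alpha^2}{2\log\gamma}+o(1)\big)(\log\ell)^2$, and $\gamma<2$ is arbitrary.
\end{proof}

\subsection{Removing the logarithmic factor}\label{sec:3d}
The factor $\ell$ in Corollary~\ref{cor:2d} comes from the walls between the digits of a counter. We remove it by using the variable $x_2$. On the largest scales, counters will run on only a fraction of about $1/\ell$ of the rows at a time.

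Fix $\gamma\in(1,2)$. From now on $\Sw_i$ denotes the swap of size $i$ from Lemma~\ref{lem:tree} with $g=4$. If $n$ is large enough in terms of $\gamma$, its cost per unit length is at most $\ell^22^{i/2}$ for all $i\le\ell$. Put $\kappa=\lceil\log\ell\rceil$ and $K=2^\kappa$, so that $\ell\le K<2\ell$.

\begin{lem}\label{lem:3d}
For $\ell/2\le j\le\ell$ there is a schedule $\Sw_j^*$ on the strip $[0,2^j)\times[0,n)$ that turns $(+,-)$ into $(-,+)$ and has the following properties.
\begin{itemize}
\item[(i)] Its height is at most $2\cdot2^{3j/2}$. Its cost per unit area is at most $C2^{j/2}$, with $C$ independent of $\gamma$.
\item[(ii)] There are at most $C\ell^6\mathcal N(\ell)$ families of at most $2\ell^2$ rank-one matrices, such that the slices before and after any move lie in the span of one family.
\end{itemize}
\end{lem}
\begin{proof}
Put $q=j-4\kappa$. Cut each half of $[0,2^j)$ into $K^4/2$ blocks of length $2^q$. Cut the $x_2$-interval into periods of length $2^q$, and each period into $K$ bands of equal width. Let $Y_t$ be the union of the $t$-th bands, so that $|Y_t|=n/K$.

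The schedule has $K^5/2$ stages $(b,t)$, where $1\le b\le K^4/2$ and $1\le t\le K$, taken in lexicographic order. Stage $(b,t)$ acts only on the rows $x_2\in Y_t$. On these rows it runs the counter $\Ct_q$ built from $\Sw_1,\dots,\Sw_q$ in the $b$-th block of the right half, and simultaneously its negative in the $b$-th block of the left half. Each tick has duration $\lceil2^{j/2}/K\rceil$. The swaps $\Sw_i$ keep their durations and, row by row, their fluxes.

\textit{Height.} There are $K2^{j-1}$ ticks in all, of total duration at most $2^{3j/2}$. The swaps take at most $4\cdot2^{3q/2}$ per stage, and hence at most $2K^52^{3q/2}\le2^{3j/2}$ in total.

\textit{Cost of the swaps.} Every row of every block runs through the counter exactly once. The swaps thus contribute at most $\sum_{i\le q}\ell^22^{i/2}\le4\ell^2K^{-2}2^{j/2}\le4\cdot2^{j/2}$ per unit area. This includes their interior walls normal to $x_1$.

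\textit{Other walls.} In any slice, the walls at the ends of the two active blocks have length at most $4n$. Those between digit intervals in the active rows have length at most $2qn/K\le2n$. Walls normal to $x_2$ occur only in the two active blocks, on at most three lines per period, and have length at most $6n$. Over the whole height these walls cost at most $Cn2^{3j/2}$.

\textit{Ticks.} A tick has $\|f\|^2=8n/K$, so the terms $\tau\|f\|^2$ add up to at most $Cn2^{3j/2}$. To define its flux, let $\chi$ be the indicator function of the first cell of an active block, and let $\bar\chi$ be $2^{-q}$ times the indicator function of that block. Write
\begin{align*}
\chi\otimes1_{Y_t}=(\chi-\bar\chi)\otimes1_{Y_t}+\bar\chi\otimes(1_{Y_t}-K^{-1})+\bar\chi\otimes K^{-1}.
\end{align*}
The $x_1$-primitive of the first term has squared norm at most $2^qn/K$. The $x_2$-primitive of the second term has squared norm at most $2^qn/K^2$. The third terms of the two active blocks enter $f$ with opposite signs, and the $x_1$-primitive of their difference has squared norm at most $2^jn/K^2$. All three primitives vanish outside the strip. We obtain a flux with $\|\bs F\|^2\le C2^jn/K^2$. The terms $\|\bs F\|^2/\tau$ add up to at most
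\begin{align*}
C\cdot K2^j\cdot\frac{2^jn}{K^2}\cdot\frac K{2^{j/2}}=Cn2^{3j/2}.
\end{align*}
The strip has area $n2^j$, so (i) follows.

\textit{Families.} The slice at the start of a stage is a matrix of rank at most two. During the stage, the slice differs from it by $v\otimes1_{Y_t}$, where $v$ depends linearly on the difference between the current and the initial state of the counter. Group the moves of a stage into the ticks and the nodes of the trees of $\Sw_1,\dots,\Sw_q$. By Lemma~\ref{lem:swap}(ii), within one group $v$ ranges over a space of dimension at most $q+1+q^2$. Each stage has at most $1+q\,\mathcal N(\ell)$ groups, which gives (ii).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:threshold} for $\alpha=0$]
Put $J=\lfloor\frac23\ell\rfloor-2$ and $J_0=J-4\kappa$. Start with the half swap of $\Sw_{J_0}$, repeated periodically in $x_1$ and constant in $x_2$. It leads from zero to stripes of period $2^{J_0}$. Its cost per unit area, including the walls between periods, is at most $C\ell^22^{J_0/2}\le C2^{J/2}$.

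Next we double the period repeatedly, as in the classical branching construction \cite{ck,hubert}. Let $j=J_0,\dots,J-1$. On each interval $[i2^{j+1},(i+1)2^{j+1})$ the stripes of period $2^j$ read $(-,+,-,+)$. Applying $\Sw_j^*$ to the two middle quarters gives $(-,-,+,+)$. The walls that are not interior to the active strips have length at most $C2^{-j}$ per unit area. Thus step $j$ costs at most $C2^{j/2}$ per unit area.

The total height is at most $3\cdot2^{3J/2}\le n/2$. By \eqref{stack},
\begin{align*}
W(s)+\mathcal D(s)\le Cn^22^{J/2}+Cn^32^{-J}\le Cn^{7/3}.
\end{align*}
Periodic repetition preserves rank one, and the outer quarters add one matrix to each family. By Lemma~\ref{lem:swap}(ii) and Lemma~\ref{lem:3d}(ii), we may apply Lemma~\ref{lem:unit}(b) with $R\le C\ell^7\mathcal N(\ell)$ and $M\le3\ell^2$. We obtain an admissible $\bs m$ with $E_n(\bs m)\le Cn^{-2/3}$, where $C$ does not depend on $\gamma$. This gives the upper bound in \eqref{law}. With the lower bound in \eqref{law} it also gives $E_n(\bs m)\le A_0\,e(n)$, where $A_0$ depends only on $Q$. The canonical rank $r$ of $\bs m$ satisfies
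\begin{align*}
\log r\le\frac{(\log\ell)^2}{2\log\gamma}+C\log\ell .
\end{align*}
As $\gamma<2$ is arbitrary, Theorem~\ref{thm:threshold} is proved.
\end{proof}

\subsection{Consequences for computation}
The canonical representations constructed here hold pointwise, so sampling on a tensor grid preserves both the rank bound and the unit length. With $\mathcal O(n)$ points per direction, the field of Sec.~\ref{sec:3d} is stored in $\mathcal O(rn)=n^{1+o(1)}$ numbers. On a uniform grid, the FFT method of \cite{exl2014} applies a Kronecker approximation of separation rank $R$ to it with $\mathcal O(R\,r\,n\log n)$ operations. Conversely, by Theorem~\ref{thm:stairs}, any method that returns admissible fields of polylogarithmic rank overestimates $e(n)$ by a positive power of $n$, however the minimization is carried out.

\section{Conclusion}
For a uniaxial cube whose easy axis is aligned with the grid, the exponent of the minimal energy under a rank bound $(\log n)^\mu$ is now known for every non-integer $\mu>0$. The rank required for the correct order of the energy is known to leading order in its logarithm. The laws are the same for canonical tensors, Tucker tensors and Tensor Trains, and almost linear storage in $n$ is enough to reach the correct order.

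These are asymptotic statements about the energy. We do not claim that the constructed fields are close to a ground state, that $A_0$ can be taken close to one, or that a descent method finds such fields. Tilted easy axes and the case $Q=0$ studied in \cite{valet} are not covered.

\appendix
\section{Unit length for structured tensors}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:unit}]
Assign to each vertex $\bs k\in\{0,\dots,n\}^3$ the sign $s(\bs k)$ of the cell with lower corner $\bs k$, reading the index $n$ as $n-1$. In both cases we construct a continuous unit field $\bs m$ with $|\nabla\bs m|\le C$ that equals $s\bs e_3$ on every cell whose eight vertices have the same sign. At most $CW(s)$ cells are not of this kind. The exchange energy, the anisotropy energy and $\|\bs m-s\bs e_3\|^2$ are then at most $CW(s)$. The stray field operator has norm at most one in $L^2$, so the energy bound follows.

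(a) Denote the vertex signs in the $(x_1,z)$-plane by $s_{i,k}$. For $z\in[k,k+1]$ put
\begin{align*}
a_i(z)=\frac{s_{i,k}+s_{i,k+1}}2+\frac{s_{i,k}-s_{i,k+1}}2\cos\vartheta_i(z-k),\qquad b_i(z)=\frac{s_{i,k}-s_{i,k+1}}2\sin\vartheta_i(z-k).
\end{align*}
The continuous function $\vartheta_i$ rises linearly from $0$ to $\pi$ on $[0,\frac12]$ if $i$ is even and on $[\frac12,1]$ if $i$ is odd, and is constant on the other half. Then $a_i$ and $b_i$ are continuous, $a_i^2+b_i^2=1$ and $b_ib_{i+1}=0$. For $x_1\in[i,i+1]$ and $\psi=\frac\pi2(x_1-i)$ define
\begin{align*}
\bs m=\cos\psi\,(a_i\bs g+b_i\bs e_1)+\sin\psi\,(a_{i+1}\bs g'+b_{i+1}\bs e_1),
\end{align*}
where $\bs g=\cos\psi\,\bs e_3+\sin\psi\,\bs e_2$ and $\bs g'=\sin\psi\,\bs e_3-\cos\psi\,\bs e_2$. Since $\bs g,\bs g',\bs e_1$ are orthonormal and $b_ib_{i+1}=0$, we have $|\bs m|=1$. The field is continuous, and it equals $s\bs e_3$ where the four signs agree.

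On each cell $\bs m$ is \textit{linear} in the four signs. The coefficients are sums of boundedly many products of functions of the local coordinates, and otherwise depend only on the parity of $i$. Shifting the matrix $(s_{i,k})$ or restricting it to one parity of $i$ does not increase its rank. Hence the canonical rank of $\bs m$ is at most $CR$.

(b) We interpolate in $SO(3)$ by commutators, a device known for instance from Barrington's theorem \cite{barrington}. Let $X(\vartheta)$ be the rotation about $\bs e_1$ by the angle $\vartheta$, and let $Z(t)$ be the rotation about $\bs e_3$ by $\pi t$. For $U,U'\in SO(3)$ and $t\in[0,1]$ define
\begin{align*}
H(U,t)=UZ(t)U^TZ(t)^T,\qquad\Phi(U)=H(U,1),\qquad\Gamma(U,U',t)=\Phi(U)H(U,t)^TH(U',t).
\end{align*}
Then $\Phi(X(\vartheta))=X(2\vartheta)$ and
\begin{align}\label{gamma}
\Gamma(U,U',0)=\Phi(U),\qquad\Gamma(U,U',1)=\Phi(U'),\qquad\Gamma(U,U,t)=\Phi(U).
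\end{align}
Put the identity at the positive vertices and $X(\pi/8)$ at the negative ones. Join neighbouring values by $\Gamma$, first in the direction $x_1$, then in $x_2$, and then in $x_3$. By \eqref{gamma} the result is a continuous field $U(\bs x)\in SO(3)$. On a cell with equal signs it is the identity or $\Phi^3(X(\pi/8))=X(\pi)$. Thus $\bs m=U\bs e_3$ has unit length and the required values.

The map $\Gamma$ is polynomial in the entries of $U$, $U'$ and $Z(t)$. On each cell, $\bs m(\bs k+\bs t)$ is therefore a trigonometric polynomial of bounded degree in $\pi t_1,\pi t_2,\pi t_3$, whose coefficients depend only on the eight vertex signs. In particular $|\nabla\bs m|\le C$. Every function of eight signs is a multilinear polynomial in them. So each component of $\bs m$ is a sum of boundedly many terms
\begin{align*}
\Pi(\bs k)\,\varphi_1(t_1)\varphi_2(t_2)\varphi_3(t_3),
\end{align*}
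where $\Pi$ is an entrywise product of at most eight shifts of $s$ by vectors in $\{0,1\}^3$.

A slice of $\Pi$ involves only two consecutive slices of $s$. Shifts and entrywise products of rank-one matrices have rank at most one. Hence all slices of $\Pi$ lie in the span of at most $RM^8$ rank-one matrices, and $\Pi$ has canonical rank at most $RM^8$. The same bound holds for the displayed term as a function of $\bs x=\bs k+\bs t$.
\end{proof}

\end{document}
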